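# Active & Order-Robust Convex Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to logarithmic factors and in every fixed dimension $d$, the local minimax number of adaptive noisy evaluations needed to learn a Lipschitz convex function uniformly. Such a characterisation was previously available only on an interval. Our algorithm, CROON, attains it at constant noise level even if an adversary replaces the function at every round and the target is the average of the sequence. Its worst-case error is $\tilde O(n^{-2/(d+4)})$, which is optimal, whereas passive designs cannot improve on $n^{-1/(d+2)}$.

## 1 Introduction

In active convex regression, a learner chooses where to evaluate an unknown convex function and must then reconstruct it everywhere. Simchowitz et al. (2018) solved this problem on an interval. They gave upper and lower bounds, specific to each function, that match up to logarithms. Their method bisects intervals and compares secants. To our knowledge, the problem has remained open for functions of two or more variables, where the regions on which a function is nearly affine can be thin and have unknown orientation.

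Adaptive designs also depend on stationarity. Consider an experimenter who measures a convex cost of several attributes by putting one question to each of $n$ subjects. Subject $t$ has their own function $f_t$, and the goal is the population average $f=\frac1n\sum_t f_t$. If early and late subjects differ, the experimenter may learn where to look only after the early ones have left. Can a design adapt to the shape of $f$ whatever the order of arrival?

Gabillon et al. (2019) studied such *order-robustness* for optimisation. Their algorithm, VROOM, samples cells of all depths at random. A possibly biased estimate steers the sampling, importance weights keep the estimates of cell averages unbiased, and confidence bounds select the depth at the end. We carry this idea over to regression, with cells that change shape as the data arrive. Our contributions are: 1) a complexity $\Lambda(f,\varepsilon)$, defined in any dimension, such that $\tilde O(\Lambda/\varepsilon^2)$ evaluations suffice for accuracy $\varepsilon$; 2) a matching local minimax lower bound around every $f$; and 3) CROON, which attains this bound for arbitrary sequences $f_1,\dots,f_n$. The last result is new even for $d=1$.

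## 2 Problem Formulation and Analysis Tools

Let $B$ be the Euclidean unit ball of $\mathbb R^d$, and let $\mathcal X$ be a convex body with $rB\subset\mathcal X\subset B$. For $L\ge1$, let $\mathcal F_L$ be the set of convex $L$-Lipschitz functions $\mathcal X\to[-L,L]$. We write $\|\cdot\|$ for the supremum norm on $\mathcal X$. Throughout, $\varepsilon\le1/2$ and $\delta\le1/4$, and the positive constants $c,C$ depend only on $(d,r,L)$.

At round $t$, the learner draws $x_t\in\mathcal X$ and observes $y_t=f_t(x_t)+\xi_t$. The noise $\xi_t$ is conditionally centred and $\sigma$-sub-Gaussian. We consider two kinds of feedback.

**Stochastic feedback.** Every $f_t$ equals one function $f\in\mathcal F_L$. A learner is *$(\varepsilon,\delta)$-correct* on a class if, for each $f$ in the class, it stops at a finite time $\tau$ and its output satisfies $\|\hat f-f\|\le\varepsilon$ with probability at least $1-\delta$.

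**Non-stochastic feedback.** The budget $n$ is fixed. An adversary chooses $f_t\in\mathcal F_L$ after seeing the past, but before $x_t$ is drawn. We put $F_t=\frac1n\sum_{s\le t}f_s$, and the target is $f=F_n$.

### 2.1 Mathematical Tools

#### 2.1.1 Cells & Complexity

Let $\Delta_f(x,v)=f(x+v)+f(x-v)-2f(x)$ if $x\pm v\in\mathcal X$, and $\Delta_f(x,v)=\infty$ otherwise. As a function of $v$, this is convex, even and nonnegative, and it vanishes at $0$. Write $\mathcal X_\gamma=(1-\gamma)\mathcal X$.

**Definition 1.** The *cell shape* at $x$ and the *complexity* of $f$ are
$$M_f(x,\varepsilon)=\{v:\Delta_f(x,v)\le\varepsilon\},\qquad \Lambda(f,\varepsilon)=\int_{\mathcal X_\varepsilon}\frac{dx}{\operatorname{vol}M_f(x,\varepsilon)}.$$

The set $M_f(x,\varepsilon)$ is convex, symmetric and contained in $B$. For $x\in\mathcal X_\gamma$, it contains the ball of radius $\min(r\gamma,\varepsilon/(2L))$. When $d=1$, $\Lambda$ is the average modulus of Simchowitz et al. (2018), up to a constant and the treatment of the endpoints.

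**Proposition 1.** *Let $f,g\in\mathcal F_L$, $0<\varepsilon\le\varepsilon'\le1/2$ and $A\ge0$.*

*(a) $c\Lambda(f,\varepsilon')\le\Lambda(f,\varepsilon)\le C(\varepsilon'/\varepsilon)^d\Lambda(f,\varepsilon')$.*

*(b) If $\|f-g\|\le A\varepsilon$, then $\Lambda(g,\varepsilon)\le(1+4A)^d\Lambda(f,\varepsilon)$.*

*(c) $c\le\Lambda(f,\varepsilon)\le C\varepsilon^{-d/2}$, and $f(x)=|x|^2/2$ attains the upper order.*

*(d) Suppose that $m$ simplices $T\subset\mathcal X$ cover $\mathcal X_\varepsilon$. Suppose that for each $T$ some affine function is at least $f$ on $T$ and at most $f+A\varepsilon$ on $T\cap\mathcal X_\varepsilon$. Then $\Lambda(f,\varepsilon)\le C(1+A)^dm\log^d(1/\varepsilon)$.*

#### 2.1.2 Cell-Based Learners

Suppose that $x_t$ has density $p_t$, and let $\kappa$ be the uniform density of a cell on which $p_t>0$. Then $y_t\kappa(x_t)/p_t(x_t)$ has conditional mean $\int\kappa f_t$, however the cell and $p_t$ were computed from the past. If the cell is symmetric about $x$, then
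$$\int\kappa f_t-f_t(x)=\frac12\int\kappa(x+u)\,\Delta_{f_t}(x,u)\,du\ \ge0.\tag{1}$$

## 3 CROON: An Algorithm for Order-Robust Convex Regression

An efficient learner should sample with density roughly proportional to $1/\operatorname{vol}M_f(x,\varepsilon)$. Two obstacles stand in its way.

**Challenge I:** How can the learner find the cells, when they depend on $f$ at the very accuracy that it is trying to reach?

**Challenge II:** How can it stop bias from accumulating, when $f_t$ may bend inside any cell chosen from the past?

We answer the first question with a stochastic baseline, then establish the best achievable rates, and finally answer both questions with CROON.

### 3.1 A Stochastic Baseline

Shrinking a cell by a factor $k$ divides its second differences by at least $k$ and costs a factor $k^d$ in volume. A coarse estimate therefore gives a design for a finer one.

The baseline, HALVE, starts from $g=0$ and $\eta=L$. While $\eta>\varepsilon$, it repeats the following steps with $\gamma=\eta/(8L)$. It then outputs $g$.

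1. Choose a maximal set $P\subset\mathcal X_\gamma$ whose cells $p+M_g(p,\eta)/280$ are disjoint.
2. Estimate each $f(p)$, $p\in P$, to within $\eta/16$ by repeated evaluation.
3. Find $g'\in\mathcal F_L$ that is within $\eta/16$ of these estimates and has $\|g'-g\|\le\eta$. Replace $g$ by $g'$ if it exists, and halve $\eta$.

**Theorem 1 (Upper bound for HALVE).** *Under stochastic feedback, with probability at least $1-\delta$, HALVE returns an $\varepsilon$-accurate estimate after*
$$\tau\le C\Lambda(f,\varepsilon)\Big(\log\frac1\varepsilon+\frac{\sigma^2}{\varepsilon^2}\log\frac1{\varepsilon\delta}\Big)$$
*evaluations. With $\varepsilon^{-d/2}$ in place of $\Lambda(f,\varepsilon)$, the bound on $\tau$ holds surely.*

HALVE needs all of its stages to see the same function, so it gives no guarantee under non-stochastic feedback.

### 3.2 Achievable Rates

In this subsection the feedback is stochastic and the noise is i.i.d. $\mathcal N(0,\sigma^2)$. The lower bounds therefore also apply to non-stochastic learners. Put
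$$L'=L+1/r,\qquad \mathcal U(f,\rho)=\{g\in\mathcal F_{L'}:\|g-f\|\le\rho\},\qquad \nu=1+\frac{\sigma^2}{\varepsilon^2}\log\frac1\delta .$$

**Theorem 2 (Local minimax lower bound).** *For every $f\in\mathcal F_L$ and $\varepsilon\le c$, there is $g\in\mathcal U(f,C\varepsilon)$ such that every learner that is $(\varepsilon,\delta)$-correct on $\mathcal U(f,C\varepsilon)$ satisfies*
$$\mathbb E_g[\tau]\ge c\,\nu\,\Lambda(f,\varepsilon)/\log(1/\varepsilon).$$

By Proposition 1(b), every member of this neighbourhood has complexity $O(\Lambda(f,\varepsilon))$. Our algorithms, run with $L'$, are thus within logarithms of any learner that is told the neighbourhood in advance.

One may ask whether the hard function can be $f$ itself, as on an interval. This is true in the plane and false in general.

**Proposition 2.**

*(a) Let $d\le2$, $f\in\mathcal F_L$ and $\varepsilon\le1/8$. Every learner that is $(\varepsilon,\delta)$-correct on $\mathcal U(f,3\varepsilon)$ has $\mathbb E_f[\tau]\ge c\nu\Lambda(f,\varepsilon)/\log^{d+1}(1/\varepsilon)$.*

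*(b) Let $d=4$, $r=1/2$ and $\sigma=1$. For every small $\varepsilon$, there are a domain with $\Lambda(0,\varepsilon)/\varepsilon^2\ge c\varepsilon^{-3}$ and a learner, $(\varepsilon,1/4)$-correct on $\mathcal F_{L'}$, with $\mathbb E_0[\tau]\le C\varepsilon^{-5/2}\log(1/\varepsilon)$.*

*(c) For $\varepsilon\le c$, a passive learner that is $(\varepsilon,\delta)$-correct on $\mathcal F_L$ needs $c\nu\varepsilon^{-d}$ evaluations.*

| | dimension | stochastic | non-stochastic |
|---|---|---|---|
| CROON | any | $\Lambda/\varepsilon^2$ | $\Lambda/\varepsilon^2$ |
| HALVE | any | $\Lambda/\varepsilon^2$ | no guarantee |
| Simchowitz et al. (2018) | 1 | $\Lambda/\varepsilon^2$ | no guarantee |
| Local minimax lower bound | any | $\Lambda/\varepsilon^2$ | $\Lambda/\varepsilon^2$ |
| Passive lower bound (worst case) | any | $\varepsilon^{-d-2}$ | $\varepsilon^{-d-2}$ |

*Table 1: Numbers of evaluations for $\sigma=1$, up to logarithms. We always have $\Lambda/\varepsilon^2\le C\varepsilon^{-d/2-2}$.*

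### 3.3 Robust Regression

CROON runs all depths at once. Each depth keeps a convex *guide* $g_t$, a biased estimate of $F_t$ that determines its next cells. A depth retires when its cells become too small to be estimated within the budget. In Figure 1, the index $h$ is suppressed on quantities that belong to one depth.

> **Parameters:** $n\ge2$, $\delta$, $L$, $\sigma$. Set $H=\lceil\log_2n\rceil$ and $b=L+\sigma$.
>
> Activate each depth $h\in\{1,\dots,H\}$ with $g_0=0$, $\tilde F_0=0$ and
> $$\eta=L2^{-h},\quad\gamma=\frac{\eta}{16L},\quad J=1+d\log_2\frac1{r\gamma},\quad k=72dJ .$$
> Give it a maximal $\gamma$-separated set $W\subset\mathcal X_\gamma$, a finite $\eta/8$-net $\mathcal G\subset\mathcal F_L$, and the threshold
> $$\bar Z=\frac{n\eta^2}{512\,b^2H\log(2H|W|/\delta)}.$$
>
> **For** $t=1,\dots,n$:
>
> 1. At each active depth and for each $x\in W$, let $\kappa_t(x,\cdot)$ be the uniform density on $x+M_{g_{t-1}}(x,\eta)/k$. Put $w_t=\max_{x\in W}\kappa_t(x,\cdot)$ and $Z_t=\int w_t$. Retire the depth if $Z_t>\bar Z$.
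> 2. Let $p_t$ be the average of $w_t/Z_t$ over the active depths, or the uniform density if there are none. Draw $x_t\sim p_t$ and observe $y_t$.
> 3. At each active depth, set
> $$\tilde F_t(x)=\tilde F_{t-1}(x)+\frac{y_t\,\kappa_t(x,x_t)}{n\,p_t(x_t)}\quad(x\in W),\qquad g_t\in\arg\min_{g\in\mathcal G}\max_{x\in W}|g(x)-\tilde F_t(x)|.$$
>
> **Output** the guides $\hat F_t=g_t$ and the radius $\hat\eta=\eta$ of the deepest active depth. If there is none, output $\hat F_t=0$ and $\hat\eta=L$.

*Figure 1: The CROON algorithm.*

**Theorem 3 (Upper bound for CROON).** *Against any adversary, the following hold together with probability at least $1-\delta$. First, $\|\hat F_t-F_t\|\le\hat\eta$ for all $t\le n$. Second, $\hat\eta\le\varepsilon$ for every $\varepsilon\le1/2$ such that*
$$n\ge C(1+\sigma^2)\,\frac{\Lambda(f,\varepsilon)}{\varepsilon^2}\,\log^d\frac1\varepsilon\,\log^2\frac n\delta .\tag{2}$$

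The bound depends on the sequence only through its average. The learner needs neither $\varepsilon$ nor $\Lambda$, and it certifies its own error.

For $\sigma=1$, Proposition 1(c) gives error $\tilde O(n^{-2/(d+4)})$. Theorem 2, applied to $|x|^2/2$ and rescaled into $\mathcal F_L$, shows that this is the minimax rate up to logarithms under both kinds of feedback. If $f$ is affine on each of $m$ simplices that tile $\mathcal X$, Proposition 1(d) gives error $\tilde O(\sqrt{m/n})$.

**Sketch of proof:** Second differences of convex functions cannot cancel, so the sets $M_{F_t}(x,\eta)$ decrease with $t$. This has two consequences.

First, no partial sum is more complex than $f$. The normaliser $Z_t$, which controls the variance, therefore stays below $Ck^d\Lambda$.

Second, the cell at a given point can shrink substantially only $J$ times. Between two such events, the bias at that point grows by $O(\eta/k)$. Taking $k$ of order $J$ makes the total bias a small fraction of $\eta$.

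A guide of accuracy $\eta$ thus produces estimates of accuracy $\eta/4$ on $W$, which is enough to build the next guide. Appendix D gives the full argument.

## 4 Related Work

**Order-robustness.** From Gabillon et al. (2019) we take the mixture over depths, the use of a biased guide with importance-weighted cell averages, and the choice of depth by confidence width. Their partition is fixed, and their goal is a single near-optimal point. Okoroafor et al. (2023) uniformly estimate the average of an adversarial sequence of univariate *monotone* functions, also with importance weights. They find the same worst-case complexity as in the stochastic case.

**Prior work on convex regression.** The closest work is Simchowitz et al. (2018), which builds on Cai et al. (2013). Their univariate results need no Lipschitz assumption. Bonito et al. (2026) study multivariate recovery from noiseless, non-adaptive samples and obtain the uniform rate $n^{-1/d}$. The cone in our proof of Proposition 2(c) also appears in their work. Local minimax bounds for active queries were studied for optimisation by Wang et al. (2018).

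**Geometric tools.** Our cells are a functional version of Macbeath regions. Lemma 1(d) is their classical overlap property (Ewald et al., 1970), which underlies economical coverings (Bárány and Larman, 1988; Arya et al., 2023). The exponent $d/2$ is that of Dudley (1974). Our lower bound uses the log-Laplace transform, as in the entropic barrier of Bubeck and Eldan (2015). Lemma 5 combines barycentric spanners (Awerbuch and Kleinberg, 2004) with determinant doubling (Abbasi-Yadkori et al., 2011).

## 5 Discussion and Future Work

At constant noise level, an adversarial order costs only logarithmic factors in active convex regression. Our results treat $d$ as fixed and count evaluations, not running time. We do not know whether the factor $\log^d(1/\varepsilon)$ in (2) is needed. For $d\ge3$, our optimality statement is local minimax. Proposition 2(b) shows that a learner tailored to one function can beat $\Lambda/\varepsilon^2$ at that function in dimension four. We leave open whether this can happen in dimension three, and whether a single learner can match all tailored ones.

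## A Proofs for the Analysis Tools

**Lemma 1.** *Let $f,g$ be convex on $\mathcal X$, and write $M(x)=M_f(x,\eta)$.*

*(a) $\lambda M(x)\subset M_f(x,\lambda\eta)$ for $\lambda\in[0,1]$.*

*(b) $M(x)\subset M_g(x,\eta+4\|f-g\|)$.*

*(c) If $f-g$ is convex, then $M(x)\subset M_g(x,\eta)$.*

*(d) If $x\in\mathcal X_\gamma$ and $z\in x+M(x)/2$, then $z\in\mathcal X_{\gamma/2}$ and $M(x)/3\subset M(z)\subset2M(x)$. Hence, for $k\ge2$,*
$$(2k)^{-d}\le\int_{x+M(x)/k}\frac{dz}{\operatorname{vol}M(z)}\le(3/k)^d.\tag{3}$$

*Proof.* Parts (a)–(c) follow directly from the properties of $\Delta$. For (d), write $z=x+u/2$ with $u\in M(x)$. As the midpoint of $x$ and $x+u\in\mathcal X$, the point $z$ lies in $\mathcal X_{\gamma/2}$. Since also $x=\frac23z+\frac13(x-u)$, convexity gives
$$3f(x)-f(x-u)\le2f(z)\le f(x)+f(x+u).$$
Let $v\in M(x)$. The points $z\pm v/2$ are the midpoints of $x+u$ and $x\pm v$. The left inequality then gives $\Delta_f(z,v/2)\le\Delta_f(x,u)+\eta/2\le3\eta/2$, so $v/3\in M(z)$.

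Let $v\in M(z)$. We have $x\pm\frac23v=\frac23(z\pm v)+\frac13(x-u)$. The right inequality then gives $\Delta_f(x,\frac23v)\le\frac23\Delta_f(x,u)+\frac23\eta\le\frac43\eta$, so $v/2\in M(x)$. ∎

For $f\in\mathcal F_L$, define
$$f^*(\theta)=\max_{z\in\mathcal X}\big(\langle\theta,z\rangle-f(z)\big),\qquad\Gamma(x,\theta)=f(x)+f^*(\theta)-\langle\theta,x\rangle\ge0.$$
The function $\Gamma(x,\cdot)$ is convex and $2$-Lipschitz, and it vanishes at the subgradients of $f$ at $x$. Every $x\in\mathcal X$ has a subgradient $\theta_0$ with $|\theta_0|\le L$.

**Lemma 2.** *For $x\in\mathcal X_\varepsilon$, the convex body $K=\{\theta:\Gamma(x,\theta)\le\varepsilon\}$ lies in $L'B$. If $u\notin M_f(x,\varepsilon)$, then $\langle\theta-\theta',u\rangle\ge\varepsilon/2$ for some $\theta,\theta'\in K$.*

*Proof.* Taking $z=x+r\varepsilon\theta/|\theta|$ in $f^*$ gives $\Gamma(x,\theta)\ge r\varepsilon(|\theta|-L)$, which proves the first claim. The second claim is invariant under $u\mapsto-u$, so there are two cases.

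Suppose $x+u\notin\mathcal X$. Separation gives $w$ with $\langle w,z-x\rangle\le\langle w,u\rangle=\varepsilon/2$ for all $z\in\mathcal X$. Then $\theta_0$ and $\theta_0+w$ both lie in $K$.

Otherwise we may assume $f(x+u)-f(x)-\langle\theta_0,u\rangle>\varepsilon/2$. Let $\theta_1$ be a subgradient at $x+u$, and put $s=\langle\theta_1-\theta_0,u\rangle$. Then $s>\varepsilon/2$ and $\Gamma(x,\theta_1)=f(x)-f(x+u)+\langle\theta_1,u\rangle\le s$. Hence $\theta_0$ and $\theta_0+\frac{\varepsilon}{2s}(\theta_1-\theta_0)$ both lie in $K$. ∎

**Proof of Proposition 1.** (a) For $y\in\mathcal X$, put $x=(1-\varepsilon)y$, $x'=(1-\varepsilon')y$ and $\lambda=\varepsilon/\varepsilon'$. Then $x=(1-\lambda)y+\lambda x'$. For $v\in M_f(x',\varepsilon')$, convexity gives
$$\Delta_f(x,\lambda v)\le\varepsilon+2(1-\lambda)(f(y)-f(x))+2\lambda(f(x')-f(x))\le(1+4L)\varepsilon.$$
Conversely, $x'=\mu x$ with $1-\varepsilon'\le\mu\le1$. For $v\in M_f(x,\varepsilon)$, the Lipschitz property gives $\Delta_f(x',\mu v)\le(1+4L)\varepsilon'$. Apply Lemma 1(a) to both bounds and integrate over $y$. The Jacobians lie in $[2^{-d},1]$.

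(b) Combine Lemma 1(a) and (b).

(c) The lower bound follows from $M_f\subset B$. For the quadratic, $M_f(x,\varepsilon)\subset\sqrt\varepsilon B$.

For the upper bound, John's theorem gives a centred ellipsoid $E$ such that a translate of $K$ lies between $E$ and $dE$. By Lemma 2, $M_f(x,\varepsilon)\supset\frac{\varepsilon}{5d}E^\circ$, where $E^\circ$ is the polar ellipsoid. Thus $\operatorname{vol}M_f(x,\varepsilon)\ge c\varepsilon^d/\operatorname{vol}K$, and
$$\Lambda(f,\varepsilon)\le C\varepsilon^{-d}\operatorname{vol}\{(x,\theta):x\in\mathcal X_\varepsilon,\ \Gamma(x,\theta)\le\varepsilon\}.$$
Slice this set by $w=x+\theta\in(L'+1)B$. Two pairs in the same slice satisfy
$$|x-x'|^2=\Gamma(x,\theta)+\Gamma(x',\theta')-\Gamma(x,\theta')-\Gamma(x',\theta)\le2\varepsilon.$$
The set therefore has volume at most $C\varepsilon^{d/2}$.

(d) If $x\in T\cap\mathcal X_\varepsilon$ and $x\pm v\in T$, then $\Delta_f(x,v)\le2A\varepsilon$. Let $\lambda_0,\dots,\lambda_d$ be the barycentric coordinates of $x$, labelled so that $\lambda_0$ is largest. Changing each $\lambda_i$, $i\ge1$, by at most $\lambda_i/d$ keeps the point in $T$. Hence
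$$\operatorname{vol}M_f(x,\varepsilon)\ge c(1+A)^{-d}\operatorname{vol}(T)\,\lambda_1\cdots\lambda_d.$$
The part of $T$ where all $\lambda_i\ge\varepsilon^d$ thus contributes at most $C(1+A)^d\log^d(1/\varepsilon)$ to $\Lambda$. The remainder has volume at most $C\varepsilon^d$, and the integrand there is at most $C\varepsilon^{-d}$. ∎

## B Proof for the Stochastic Baseline

**Proof of Theorem 1.** Consider a stage that starts with $\|f-g\|\le\eta$ and whose estimates are accurate. Then $f$ is feasible in step 3, so $g'$ exists and $|f-g'|\le\eta/8$ on $P$. Write $M(x)=M_g(x,\eta)$.

Let $x\in\mathcal X_\gamma$. By maximality, its cell meets the cell of some $p\in P$ at a point $z$. Lemma 1(d) gives $M(x)\subset3M(z)\subset6M(p)$, so $x=p+u/40$ for some $u\in M(p)$. By convexity,
$$(f-g')(x)-(f-g')(p)\le\frac{f(p+u)-f(p)+g'(p-u)-g'(p)}{40}\le\frac{\Delta_g(p,u)+4\eta}{40}\le\frac\eta8.$$
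The same holds with $f$ and $g'$ exchanged. So $|f-g'|\le\eta/4$ on $\mathcal X_\gamma$, and $\|f-g'\|\le\eta/4+2L\gamma=\eta/2$. Accuracy follows by induction.

The cells are disjoint and lie in $\mathcal X_{\gamma/2}$, so (3) gives $|P|\le C\Lambda(g,\gamma/2)$. By Proposition 1, this is always at most $C\varepsilon^{-d/2}$, and it is at most $C\Lambda(f,\varepsilon)$ when $\|f-g\|\le\eta$.

Split $\delta$ equally among the $O(\log(1/\varepsilon))$ stages, and within a stage among the points of $P$. By the sub-Gaussian tail bound, each point needs at most $1+C\sigma^2\eta^{-2}\log(1/(\varepsilon\delta))$ evaluations. Summing over the stages proves the theorem. ∎

## C Proofs of the Lower Bounds

**Lemma 3.** *Suppose that $\|g-g'\|=3\varepsilon$ and that $g=g'$ outside $Q$. A learner that is $(\varepsilon,\delta)$-correct on $\{g,g'\}$ makes, under $g$, at least $c\nu$ evaluations in $Q$ in expectation.*

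*Proof.* Let $N$ count these evaluations. The event $\|\hat f-g\|\le\varepsilon$ has probability at least $1-\delta$ under $g$ and at most $\delta$ under $g'$. The two runs can be coupled until $Q$ is first sampled, so $\mathbb P_g(N\ge1)\ge1-2\delta$. For $\sigma>0$, the chain rule and data processing for relative entropy give, as in Kaufmann et al. (2016),
$$\frac{9\varepsilon^2}{2\sigma^2}\,\mathbb E_g[N]\ge\operatorname{kl}(1-\delta,\delta)\ge c\log(1/\delta).\qquad∎$$

**Proof of Theorem 2.** We perturb $f$ into a function that can be raised on many disjoint sets. Put
$$c_1=\frac1{68e(8d)^d},\qquad a=\frac{c_1^2}9,\qquad\beta=\frac{3\varepsilon}a,$$
and assume $(4d+2)\beta\le1$. Write $\Theta=L'B$, $M(x)=M_f(x,\beta)$ and $K(x)=\{\Gamma(x,\cdot)\le\beta\}$.

*Step 1: smoothing.* For $x\in\mathcal X$, let $m(x)=\int_\Theta e^{-\Gamma(x,\theta)/\beta}d\theta$. Let $\pi_x$ be the law on $\Theta$ with density $e^{-\Gamma(x,\cdot)/\beta}/m(x)$. The function
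$$\psi(x)=f(x)+\beta\log m(x)=\beta\log\int_\Theta e^{(\langle\theta,x\rangle-f^*(\theta))/\beta}d\theta$$
is convex, and its gradient is the mean $\bar\theta_x\in\Theta$ of $\pi_x$. Its tangent $T_x$ at $x$ satisfies
$$\psi(z)-T_x(z)=\beta\operatorname{KL}(\pi_x\|\pi_z).\tag{4}$$

Since $\Gamma(x,(\theta_0+\theta)/2)\le\Gamma(x,\theta)/2$, a change of variables gives $\mathbb E_{\pi_x}e^{\Gamma/(2\beta)}\le2^d$. Jensen's inequality then yields $\Gamma(x,\bar\theta_x)\le\mathbb E_{\pi_x}\Gamma\le2d\beta$, and so
$$T_x\le f+\beta\log m(x)+2d\beta\quad\text{on }\mathcal X.\tag{5}$$
By Markov's inequality, $\pi_x$ gives mass at least $1/2$ to $\{\Gamma(x,\cdot)\le4d\beta\}$, which lies in $\theta_0+4d(K(x)-\theta_0)$. Its density is at most $1/m(x)$, so
$$m(x)\le2(4d)^d\operatorname{vol}K(x).\tag{6}$$

*Step 2: separation.* We claim that if $p\in\mathcal X_\beta$, $x\in\mathcal X$ and $x-p\notin M(p)/2$, then $\|\pi_x-\pi_p\|_1\ge c_1$.

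The function $\rho=\log(d\pi_x/d\pi_p)$ is affine with gradient $(x-p)/\beta$. Lemma 2, with $u=2(x-p)$, gives $\theta,\theta'\in K(p)\subset\Theta$ such that $\rho(\theta)-\rho(\theta')\ge1/4$. For each $\zeta\in K(p)$, one of the points $(\theta+\zeta)/2$ and $(\theta'+\zeta)/2$ therefore has $|\rho|\ge1/16$.

So $|e^\rho-1|\ge1/17$ on a subset of $K(p)$ of volume at least $2^{-d-1}\operatorname{vol}K(p)$. On $K(p)$, the density of $\pi_p$ is at least $1/(e\,m(p))$. The claim follows from (6).

*Step 3: the hard function.* We have $c\beta^d\le m\le C$, because $\Gamma(x,\cdot)\le\beta$ on $\theta_0+(\beta/2)B\subset\Theta$. By pigeonhole and Proposition 1(a), there is an integer $j$ such that $A=\{x\in\mathcal X_\beta:j\le\log m(x)<j+1\}$ satisfies
$$\int_A\frac{dx}{\operatorname{vol}M(x)}\ge\frac{c\Lambda(f,\varepsilon)}{\log(1/\varepsilon)}.\tag{7}$$
Put $\ell_x=T_x-j\beta$ and $A'=\{x\in\mathcal X:\log m(x)\le j+2d+2\}$. For $p\in A$, define
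$$g=\max\Big(f,\ \sup_{x\in A'}\ell_x\Big),\qquad g_p=\max(g,\ \ell_p+a\beta),\qquad Q_p=\{z\in\mathcal X:\psi(z)-T_p(z)\le a\beta\}.$$
These functions are convex and $L'$-Lipschitz. By (5), they lie between $f$ and $f+(4d+2)\beta$, so they belong to $\mathcal U(f,C\varepsilon)$. Moreover, $\ell_p\le g\le\max(f,\psi-j\beta)$, and both bounds equal $\ell_p(p)$ at $p$. Hence $\|g_p-g\|=a\beta=3\varepsilon$.

We check that $g_p=g$ outside $Q_p$. On $Q_p$, (5) gives $\psi\le T_p+a\beta\le f+(j+2d+2)\beta$. Thus $Q_p\subset A'$, and so $g\ge\psi-j\beta$ on $Q_p$. If $z\notin Q_p$, the segment $[p,z]$ contains a point where $\psi-T_p=a\beta$, and there $g-\ell_p\ge a\beta$. The function $g-\ell_p$ is convex and vanishes at $p$, so $(g-\ell_p)(z)\ge a\beta$.

*Step 4: counting.* Choose a maximal set $P\subset A$ with disjoint sets $Q_p$. It is finite because $\psi-T_p$ is $2L'$-Lipschitz, so the volumes of the $Q_p$ are bounded below.

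For every $x\in A$, the set $Q_x$ meets some $Q_p$ with $p\in P$. By (4) and Pinsker's inequality, $\|\pi_x-\pi_p\|_1\le2\sqrt{2a}<c_1$. Step 2 then gives $x\in p+M(p)/2$. By (3) and (7), $|P|\ge c\Lambda(f,\varepsilon)/\log(1/\varepsilon)$. Apply Lemma 3 to each pair $(g,g_p)$ and sum over the disjoint sets $Q_p$. ∎

**Proof of Proposition 2.** (a) Assume $\mathbb E_f[\tau]<\infty$, and let $\mu$ be the expected counting measure of the evaluations under $f$. For $\theta\in L'B$, compare $f$ with $\max(f,\langle\theta,\cdot\rangle-f^*(\theta)+3\varepsilon)$. Lemma 3 shows that $Q_\theta=\{z:\Gamma(z,\theta)\le3\varepsilon\}$ has $\mu(Q_\theta)\ge c\nu$. Put $R=\mathbb E_f[\tau]/(c\nu)\ge1$.

We use the net theorem of Haussler and Welzl (1987): for a probability measure and a family of bounded VC dimension, some set of $O(R\log2R)$ points meets every member of measure at least $1/R$. The sets $Q_\theta$ are preimages of halfspaces under $z\mapsto(z,f(z))$. Hence a set $S$ of that size meets all of them.

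Let $U\ge f$ be the lower convex envelope of $f|_S$ on $\operatorname{conv}S$. For $x\in\mathcal X$ and $\theta\in L'B$, we have $\min_{s\in S}[f(s)+\langle\theta,x-s\rangle]\le f(x)+3\varepsilon$. The minimax theorem gives $\bar x\in\operatorname{conv}S$ with
$$U(\bar x)+L'|x-\bar x|\le f(x)+3\varepsilon.$$
Since $U(\bar x)\ge f(x)-L|x-\bar x|$, we get $|x-\bar x|\le3r\varepsilon$.

Now let $x\in\mathcal X_{4\varepsilon}$. Then $x$ lies in the convex hull of $\{\bar y:|y-x|=4r\varepsilon\}$, because every open halfspace with $x$ on its boundary contains such a point. Hence $U(x)\le f(x)+7L\varepsilon$.

For $d\le2$, the set $\operatorname{conv}S$ has a triangulation into at most $2|S|$ simplices on which $U$ is affine. Proposition 1(a) and (d) give $\Lambda(f,\varepsilon)\le CR\log(2R)\log^d(1/\varepsilon)$. Either $R\ge\Lambda(f,\varepsilon)$, or $\log2R\le C\log(1/\varepsilon)$ by Proposition 1(c). Both cases give the claim.

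(b) Let $k\ge4$ be the largest even integer with $k^2\le1/(2\varepsilon)$. Let $\Pi$ be a regular $k$-gon inscribed in the unit circle. Let $m_i$ be the midpoint of its $i$th edge, and let $a_i$ be the linear form equal to $1$ on that edge. Take
$$\mathcal X=\operatorname{conv}(\Pi\times\{0\},\{0\}\times\Pi)=\{(u,v):a_i(u)+a_j(v)\le1\text{ for all }i,j\}.$$
This body is symmetric, has $2k$ vertices, and lies between $B/2$ and $B$.

At $x_{ij}=(1-2\varepsilon)(m_i/2,m_j/2)$, constraint $(i,j)$ has slack $2\varepsilon$. Every other constraint has slack at least $\sin^2(\pi/k)\ge4/k^2\ge8\varepsilon$. On $x_{ij}+M_0(x_{ij},\varepsilon)/2$, each slack changes by a factor in $[1/2,3/2]$. These $k^2$ cells are therefore disjoint subsets of $\mathcal X_\varepsilon$, and (3) gives $\Lambda(0,\varepsilon)\ge c/\varepsilon$.

The learner estimates the unknown function $g$ at the vertices and at the origin to within $\varepsilon/6$, with total failure probability $\varepsilon^3$. If all estimates lie in $[-\varepsilon/6,\varepsilon/6]$, it outputs $0$. Otherwise it runs HALVE with $\delta=1/8$.

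If the estimates are accurate and it outputs $0$, then $g\le\varepsilon/3$ everywhere and $g(x)\ge2g(0)-g(-x)\ge-\varepsilon$. So the learner is correct. Under $g=0$, its expected cost is at most $C(k\varepsilon^{-2}+\varepsilon^3\varepsilon^{-4})\log(1/\varepsilon)$.

(c) The domain contains $c\varepsilon^{-d}$ disjoint balls of radius $3\varepsilon$. A passive design of size $n$ puts at most $Cn\varepsilon^d$ points, in expectation, in one of them. Let $p$ be its centre, and apply Lemma 3 to $|x-p|-1$ and $\max(|x-p|,3\varepsilon)-1$. ∎

## D Proofs for CROON

**Proof of Theorem 3.** We use Lemmas 4 and 5, which are proved below, and work on the event of Lemma 4.

*Accuracy.* Fix a depth. We prove by induction that $\|g_t-F_t\|\le\eta$ as long as it is active. This is clear for $t=0$.

Suppose that it holds before round $t$. For $s\le t$, Lemma 1(b) gives $M_{g_{s-1}}(x,\eta)\subset M_{F_{s-1}}(x,5\eta)$. By (1) and Lemma 5, every $x\in W$ satisfies
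$$0\le\frac1n\sum_{s\le t}\int\kappa_s(x,\cdot)f_s-F_t(x)\le\frac{9dJ\eta}k=\frac\eta8.$$
Together with Lemma 4, this gives $|\tilde F_t-F_t|\le\eta/4$ on $W$.

Since $F_t\in\mathcal F_L$, some member of $\mathcal G$ is within $3\eta/8$ of $\tilde F_t$ on $W$. Hence $|g_t-F_t|\le5\eta/8$ on $W$. Every point of $\mathcal X$ is within $2\gamma$ of $W$, so $\|g_t-F_t\|\le5\eta/8+4L\gamma\le\eta$. This proves the first assertion, which is trivial if no depth survives.

*Survival.* Consider a depth that is active at the start of round $t$. The function $f-F_{t-1}$ is convex and $\|g_{t-1}-F_{t-1}\|\le\eta$, so Lemma 1(a)–(c) give
$$M_f(z,\gamma/2)\subset M_{F_{t-1}}(z,\eta)\subset5M_{g_{t-1}}(z,\eta).$$
If $\kappa_t(x,z)>0$, then Lemma 1(d) gives $z\in\mathcal X_{\gamma/2}$ and
$$\kappa_t(x,z)\le\frac{(2k)^d}{\operatorname{vol}M_{g_{t-1}}(z,\eta)}\le\frac{(10k)^d}{\operatorname{vol}M_f(z,\gamma/2)}.$$
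Therefore $Z_t\le(10k)^d\Lambda(f,\gamma/2)$.

Now assume (2). Since $\Lambda\ge c$, we have $n\ge2L/\varepsilon$, so some depth has $\varepsilon/2<\eta\le\varepsilon$. At this depth, $k\le C\log(1/\varepsilon)$ and $|W|\le(3/\gamma)^d$. Proposition 1(a) then gives
$$Z_t\le C\Lambda(f,\varepsilon)\log^d\frac1\varepsilon,\qquad\text{while}\qquad\bar Z\ge\frac{cn\varepsilon^2}{(1+\sigma^2)\log^2(n/\delta)}.$$
If the constant in (2) is large enough, this depth never retires, and $\hat\eta\le\varepsilon$. ∎

**Lemma 4 (Deviation).** *With probability at least $1-\delta$, for every depth, every $x\in W$ and every round $t$ in which that depth is updated,*
$$\Big|\tilde F_t(x)-\frac1n\sum_{s\le t}\int\kappa_s(x,\cdot)f_s\Big|\le\frac\eta8.$$

*Proof.* Fix the depth and $x$. Let $\mathbb E_t$ denote expectation given the past and $f_t$. Whether the depth is updated in round $t$ is determined by the past.

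In such a round, $\omega=\kappa_t(x,x_t)/p_t(x_t)$ satisfies $0\le\omega\le R:=H\bar Z$ and $\mathbb E_t\omega=1$. Hence $\mathbb E_t\omega^2\le R$. For $|\lambda|\le1/(bR)$, put $Y=\lambda\omega f_t(x_t)+\lambda^2\omega^2\sigma^2/2$. Then $|Y|\le|\lambda|\omega b\le1$, and
$$\mathbb E_te^{\lambda\omega y_t}\le\mathbb E_te^Y\le1+\mathbb E_tY+\mathbb E_tY^2\le\exp\Big(\lambda\int\kappa_t(x,\cdot)f_t+2\lambda^2b^2R\Big).$$
Stop the resulting exponential supermartingale at retirement, and apply the maximal inequality with $\lambda=\pm\eta/(32b^2R)$. The stated bound fails at some $t$ with probability at most
$$2\exp\Big(-\frac{n\eta^2}{512b^2R}\Big)=\frac{\delta}{H|W|}.$$
A union bound completes the proof. ∎

**Lemma 5 (Accumulated bias).** *For every depth, every $x\in\mathcal X_\gamma$ and every sequence $f_1,\dots,f_n\in\mathcal F_L$, the sets $N_t=M_{F_t}(x,5\eta)$ satisfy*
$$\frac1n\sum_{t=1}^n\ \sup_{u\in N_{t-1}}\Delta_{f_t}(x,u/k)\le\frac{18dJ\eta}k.$$

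*Proof.* By Lemma 1(c), $B\supset N_0\supset N_1\supset\dots\supset r\gamma B$. Let $D_t$ be the largest value of $|\det(v_1,\dots,v_d)|$ over $v_1,\dots,v_d\in N_t$. Then $D_t$ is nonincreasing and lies in $[(r\gamma)^d,1]$. Group the indices $0,\dots,n-1$ by the value of $\lfloor\log_2(1/D_t)\rfloor$. There are at most $J$ groups.

Fix a group. Let $q$ be its last index, and let $v_1,\dots,v_d\in N_q$ attain $D_q$. Suppose that $t-1$ is in the group and that $u=\sum_i\alpha_iv_i\in N_{t-1}$. All the $v_i$ lie in $N_{t-1}$, so Cramer's rule gives $|\alpha_i|\le D_{t-1}/D_q\le2$. The function $\Delta_{f_t}(x,\cdot)$ is convex, even and zero at $0$, and $k\ge2d$. Hence
$$\Delta_{f_t}(x,u/k)\le\frac2k\sum_{i=1}^d\Delta_{f_t}(x,v_i).$$
All second differences are nonnegative, so the group contributes at most
$$\frac2k\sum_{i=1}^d\Big(\Delta_{F_q}(x,v_i)+\frac1n\Delta_{f_{q+1}}(x,v_i)\Big)\le\frac{2d}k\Big(5\eta+\frac{2L}n\Big)\le\frac{18d\eta}k,$$
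where the last step uses $\eta\ge L2^{-H}\ge L/(2n)$. Summing over the groups proves the lemma. ∎
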